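# Locating the Onset of Instability in Strong Guidance through Delayed Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-Free Guidance (CFG) becomes numerically unstable when the guidance scale ω is too large for the step size. Existing stability boundaries freeze the noise level and test a single step. In this work, we determine when the running sampler loses stability.

We consider exact scores and a geometric noise grid with logarithmic step $h$, in the limit $h\to0$, $\omega h\to\infty$. The initial noise level is much larger than $\sqrt\omega$ and subexponential in $1/h$. The data may be any distribution with finite moment generating function, in any fixed dimension, whose guided flow is attracted to a nondegenerate equilibrium. This includes every shared-covariance Gaussian mixture whose target mean is interior to the convex hull of the means.

Let $u$ be the stiffness of a step, normalized so that the frozen-time boundary is $u=2$. We prove that DDIM stays at the equilibrium until $u_\star=12.595\ldots$, the positive zero of $\operatorname{Re}\mathrm{Li}_2$. On a randomly shifted grid, it leaves the equilibrium there. The frozen-time boundary is therefore off by a factor $6.297\ldots$ that depends on neither the data nor the dimension. For sampler noise of size $e^{-a/(2h)}$, the onset solves $\operatorname{Re}\mathrm{Li}_2(u)=\max\{\pi^2/4-a,0\}$. In particular, the frozen-time boundary is exact for DDPM in this limit.

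## 1 Introduction

Conditional diffusion models are usually sampled with classifier-free guidance [Ho and Salimans, 2022]. The conditional denoiser $D_y$ and the unconditional denoiser $D$ are combined as

$$D_\omega=D_y+(\omega-1)(D_y-D).$$

A large ω improves alignment with the condition $y$, but it also makes the sampling dynamics stiff. Qiu et al. [2026] studied this effect for deterministic sampling of collinear Gaussian mixtures. They divided the one-step map into convergent, mixed and divergent regimes, and showed that the boundary between them moves during denoising. A constant guidance scale can thus cross the boundary in the middle of a run. They left open richer data models and the effect of sampler noise.

Their boundary describes what would happen if one step were repeated forever at a fixed noise level. A sampler takes each step once, and it arrives at the boundary after a long period of contraction. It may therefore survive past the boundary. On the other hand, its equilibrium moves, and its different directions are coupled nonlinearly. These effects perturb every step by an amount polynomial in the step size, while the steps past the boundary amplify errors exponentially. This leads to the question:

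*at which point of the denoising process does a strongly guided sampler actually become unstable?*

We answer it in the small-step, strong-guidance limit, for data with an attracting nondegenerate equilibrium (Assumption 3.1). The data enter the answer through a single eigenvalue.

### 1.1 Our Contribution

All results below hold under Assumption 3.1.

**A universal onset for deterministic sampling.** DDIM remains stable until the guidance exceeds the frozen-time boundary by the factor $u_\star/2=6.297\ldots$, and no longer. No symmetry, collinearity, Gaussian structure or spectral gap is required.

**The effect of sampler noise.** We locate the onset for every noise strength between DDIM and DDPM. The delay disappears exactly when the noise is not exponentially small in $1/h$.

**A method for any dimension.** We interpolate the orbit by a holomorphic function of time and advance a front through the complex plane. A blow-up argument shows that the orbit can only grow where the front is characteristic. The nonlinear interactions between directions never have to be resolved.

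## 2 Related Work

Chidambaram et al. [2024] and Jiang and Ma [2026] describe the law of the continuous guided flow. Cao et al. [2026] show that guided samples stay near the target support when the steps are small enough. For coarse steps, Wu et al. [2024] found that strong guidance splits the middle component of a three-component mixture. Zhang [2026] gives sharp step-size thresholds for commuting Gaussians, in a terminal layer where the multiplier is constant. Porteous et al. [2026] trace oscillations in posterior sampling to the forward Euler criterion.

Delayed loss of stability, and the principle that accumulated contraction is repaid by accumulated expansion, go back to Shishkova [1973] and Neishtadt [1987, 1988]. For slowly varying analytic maps, see Baesens [1991, 1995] and especially Fruchard and Schäfke [2003], who obtain entry–exit relations from holomorphic invariant curves. That noise shortens such delays is also known [Baer et al., 1989, Berglund and Gentz, 2002]. To our knowledge, the exact entry–exit theorems for maps concern one fast variable. A guided sampler has many fast variables. Their multipliers all start at $1$, may pass through $0$, and change order in modulus.

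The closest work on guidance is Qiu et al. [2026]. Their one-step thresholds are not in dispute here. Section 4.3 applies our theorem to their sampler and locates the transition of its trajectories.

## 3 Preliminaries

**Denoisers.** For data $X\in\mathbb R^d$, let

$$Z(p,\beta)=\mathbb E\,e^{p\cdot X-\beta|X|^2/2},$$

and define $Z_y$ in the same way from the conditional law. The exact denoisers at noise level σ are $D=\nabla_p\log Z$ and $D_y=\nabla_p\log Z_y$, evaluated at $(p,\beta)=(x/\sigma^2,\sigma^{-2})$. Put

$$F(p)=\log Z(p,0)-\log Z_y(p,0).$$

Up to a constant, $F$ is the high-noise limit of the negative log-probability of $y$, written in the coordinate $p$.

**Samplers.** Let $\sigma_k=\sigma_0e^{-kh}$ and $w=\omega-1$, and let $\chi\in[0,1]$ be the noise strength. With independent standard Gaussian vectors $z,\xi_0,\xi_1,\dots$, set $x_0=\sigma_0z$ and

$$x_{k+1}=\rho x_k+(1-\rho)D_\omega(x_k,\sigma_k)+\sigma_{k+1}\sqrt{1-e^{-2\chi^2h}}\;\xi_k,\qquad \rho=e^{-(1+\chi^2)h}.\tag{1}$$

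The case $\chi=0$ is DDIM [Song et al., 2021], and $\chi=1$ is DDPM [Ho et al., 2020].

**Analytical Setting.** The data and the dimension are fixed. The parameters $\omega,\sigma_0,\chi$ depend on $h$, and all limits are taken as $h\to0$.

**Assumption 3.1.**

1. **Exponential moments.** $Z(p,0)$ and $Z_y(p,0)$ are finite for all $p\in\mathbb R^d$.

2. **Strong guidance.** We have $wh\to\infty$, $\sigma_0^2/w\to\infty$ and $h\log\sigma_0\to0$. The limits
$$m_0=\lim\frac{1-\chi^2}{2},\qquad a=\lim 2h\log\frac1\chi\in[0,\infty]$$
exist, with $a=\infty$ for DDIM.

3. **Attracting equilibrium.** The solution of
$$\frac{dP}{d\zeta}=\frac{m_0}{\zeta}P-\nabla F(P),\qquad P(\zeta)=O(\zeta)\ \text{ as }\zeta\downarrow0,\tag{2}$$
exists for all $\zeta>0$. As $\zeta\to\infty$, it converges to a point $p_*$ with $\nabla F(p_*)=0$ and $\nabla^2F(p_*)\succ0$.

4. **Random offset.** $\log\sigma_0$ is uniform on an interval of length $h$, independently of $z$ and the $\xi_k$.

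Equation (2) is the guided flow at high noise. Item 4 is used only to prove instability when $a>\pi^2/4$. It makes it unlikely that a step has a nearly singular Jacobian.

**Lemma 3.2.** *(Proof in App. A.1) Item 3 holds whenever $F$ is convex and has a nondegenerate minimizer. In particular, items 1 and 3 hold for every finite mixture $\sum_i\pi_i\mathcal N(\mu_i,\Sigma)$ whose target mean $\mu_y$ lies in the interior of the convex hull of the means.*

In the sign-indefinite collinear model of Qiu et al., the coordinates orthogonal to the means decouple, and the lemma applies with $d=1$.

## 4 Delayed Stability Analysis of CFG

### 4.1 From General Data to a Common Normal Form

Let λ be the largest eigenvalue of $\nabla^2F(p_*)$. Put $G_0=\nabla F/\lambda$ and $B=\nabla^2F(p_*)/\lambda$. The eigenvalues of $B$ lie in $(0,1]$, and the largest is $1$. Write

$$\varepsilon=2h,\qquad m=\frac{1-\chi^2}{2},\qquad \beta_k=\sigma_k^{-2},\qquad p_k=\beta_kx_k .$$

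**Definition 4.1.** The *stiffness* of step $k$ is

$$u_k=\lambda w(1-\rho)e^{2h}\beta_k=(1+o(1))\,\frac{(1+\chi^2)\lambda wh}{\sigma_k^2}.$$

It satisfies $u_{k+1}=e^\varepsilon u_k$.

**Lemma 4.2.** *(Proof in App. A.1) Under Assumption 3.1, the sampler (1) takes the form*

$$p_{k+1}=\Phi_{u_k}(p_k)+\nu_k\xi_k,\qquad \Phi_u(p)=e^{m\varepsilon}p-u\,G(p,u),\qquad \nu_k^2=\beta_{k+1}\big(1-e^{-2\chi^2h}\big).\tag{3}$$

*Every compact subset of $\mathbb R^d$ has a complex neighborhood $\mathcal O$ with the following property. For each $C$ and all small $h$, the map $G$ is holomorphic on $\mathcal O\times\{\operatorname{Re}u>0,\ |u|<C\}$, and $G\to G_0$ uniformly there, together with its $p$-derivatives. For real arguments, $\partial_pG$ is real and symmetric.*

Near $p_*$, the Jacobian of a step is therefore close to $I-uB$. The **frozen-time boundary** is $u=2$, where an eigenvalue of this matrix passes through $-1$. Any condition for global non-expansiveness is at least this restrictive.

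### 4.2 The Onset of Instability

Define

$$\mathcal L(u)=\operatorname{Re}\mathrm{Li}_2(u)=-\int_0^u\log|1-s|\,\frac{ds}{s}.$$

This function increases to $\mathcal L(2)=\pi^2/4$ and then decreases to $-\infty$. Its positive zero is $u_\star=12.595\ldots$. Let $u_{\rm on}(a)\in[2,u_\star]$ be the solution of

$$\mathcal L\big(u_{\rm on}(a)\big)=\max\Big\{\frac{\pi^2}{4}-a,\ 0\Big\}.\tag{4}$$

**Theorem 4.3.** *(Proof in App. A.2–A.4) Under Assumption 3.1, the following hold.*

1. ***Stability before the onset.*** *If $0<u_-<u_+<u_{\rm on}(a)$, then*
$$\max_{k:\ u_-\le u_k\le u_+}|p_k-p_*|\to0\quad\text{in probability}.$$

2. ***Instability after the onset.*** *If $u_+>u_{\rm on}(a)$, there is $r>0$, independent of $h$, such that*
$$\mathbb P\Big(\max_{k:\ 2\le u_k\le u_+}|p_k-p_*|>r\Big)\to1 .$$

In the original coordinates, the departure in part 2 has size at least $r\sigma_k^2$. This is much larger than the noise level $\sigma_k$.

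**Proof Sketch.** In the stiffest direction, the linearized steps up to stiffness $u$ multiply to about $e^{-\mathcal L(u)/\varepsilon}$. This suggests the value $u_\star$. It does not prove it, because an error committed at $u=2$ is amplified by $e^{\pi^2/(4\varepsilon)}$ before $u_\star$ is reached.

To show that the errors cancel, we extend the noiseless orbit to a holomorphic function of $\tau=\log u$. This function is close to $p_*$ in the disc $|1-u|<1$, where the steps contract. We then enlarge the region. If the bound first failed at some point, rescaling there would give a nonzero solution of $f(v+1)=\mu f(v)$ that is bounded on a wedge. No such solution exists while the front is steeper than the level curves of $\operatorname{Re}\mathrm{Li}_2$. The level curves that meet the disc reach the real axis at every point of $(2,u_\star)$.

For instability, we show that either the noise injected at $u=2$ or the randomness of the seed is amplified to order one.

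**Corollary 4.4.** *Under Assumption 3.1, instability sets in, in the sense of Theorem 4.3, at the noise level given by*

$$\sigma_{\rm on}^2=(1+o(1))\,\frac{(1+\chi^2)\lambda wh}{u_{\rm on}(a)}.$$

*In particular:*

- ***DDPM ($\chi=1$):*** *$\sigma_{\rm on}^2\sim\lambda wh$.*
- ***Polynomially small noise ($\chi=h^c$, $c>0$):*** *$\sigma_{\rm on}^2\sim\lambda wh/2$.*
- ***DDIM, or any $\chi\le e^{-\pi^2/(8h)}$:*** *$\sigma_{\rm on}^2\sim\lambda wh/u_\star$.*

This follows by substituting Definition 4.1 into Theorem 4.3. At equal step size and noise level, the critical guidance of DDIM is thus $12.595\ldots$ times that of DDPM. A frozen-time analysis predicts a factor of $2$.

### 4.3 Exact Onset in the Symmetric 3GMM

Consider the mixture $\sum_i\pi_i\mathcal N(l\mu_i,I)$ with target mean $\mu_y=0$. Use the variance-preserving process of Qiu et al. [2026, Section 4.3], with step $h$ and initial time $T$, and put $l_t=le^{-t}$. Their Euler update is

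$$x\mapsto x-hw\,l_t\sum_iq_i(x)\mu_i,\qquad q_i(x)\propto\pi_i\exp\big(l_t\mu_i\cdot x-l_t^2|\mu_i|^2/2\big).$$

Set $\sigma=1/l_t$ and $\tilde x=\sigma x$. The update becomes

$$\tilde x\mapsto e^{-h}\tilde x-e^{-h}hw\,D(\tilde x,\sigma),$$

where $D$ is the denoiser of $\sum_i\pi_i\delta_{\mu_i}$. This is exactly (1) with $\chi=0$, with $\sigma_0=e^T/l$, and with $w$ replaced by $wh/(e^h-1)$. Moreover $p=l_tx$. The scale $l$ may depend on $h$, since it does not enter the atomic measure.

For equal weights on the means $-1,0,1$, we have $p_*=0$ and $\lambda=2/3$. The divergence threshold of Qiu et al. is

$$g(t)=\frac{e^{l_t^2/2}+2}{h\,l_t^2}.$$

At bounded stiffness $l_t\to0$, so $u=(2+o(1))\,w/g(t)$. Under items 2 and 4 of Assumption 3.1, their sampler therefore leaves the central mode when

$$\omega-1=\big(6.297\ldots+o(1)\big)\,g(t).$$

The delay can decide the final sample. Suppose that $l\to0$ and that $w/g(0)$ converges to a number in $(1,u_\star/2)$. The last $\Theta(1/h)$ steps then all lie in the divergence regime, yet $l_tx_t\to0$ uniformly over these steps, including the output.

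### 4.4 From the Onset to Sampler Design

Within the scope of Assumption 3.1, the theorem has two consequences for design.

First, a rule that truncates guidance when the current step becomes expansive acts too early for DDIM. A further $\frac{1}{2h}\log(u_\star/2)\approx0.92/h$ guided steps are safe.

Second, this margin is fragile. Sampler noise of any polynomial size removes all of it. Since DDIM and a slightly noisy sampler have asymptotically the same Jacobians, no test based only on the limiting Jacobian can locate the onset for both.

## 5 Conclusion

We located the onset of instability of strongly guided sampling for general data with an attracting nondegenerate equilibrium. In the small-step limit, the onset is given by the single equation (4). It agrees with the frozen-time boundary unless the sampler noise is exponentially small. For DDIM it exceeds that boundary by a universal factor.

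**Limitations and Future Work.** The result is asymptotic, gives no convergence rate, and keeps the dimension fixed. It concerns exact scores, constant guidance and geometric grids. Because $\omega h\to\infty$, the onset occurs where the total noise is large compared with the separation of the classes. For bounded $\omega h$ we expect a data-dependent constant. Classes without a finite equilibrium, such as extreme components of a mixture, are not covered. We do not describe the motion after the onset, and we report no experiments.

## Appendix

## A Proofs and Detailed Derivations

Constants $c,C>0$ do not depend on $h$. We write $\tau=\log u$ and $\zeta=u/\varepsilon$, and Arg denotes the principal argument. The *noiseless orbit* is defined by $\bar p_0=p_0=z/\sigma_0$ and $\bar p_{k+1}=\Phi_{u_k}(\bar p_k)$.

### A.1 The Normal Form and the Equilibrium

**Proof of Lemma 4.2.** Multiplying (1) by $\beta_{k+1}$ gives (3), with

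$$G=\lambda^{-1}\big(D-D_y-D_y/w\big)\quad\text{evaluated at}\quad\beta=\frac{u}{\lambda w(1-\rho)e^{2h}}=O\Big(\frac{|u|}{wh}\Big).$$

By dominated convergence, $Z$ and $Z_y$ are holomorphic on $\mathbb C^d\times\{\operatorname{Re}\beta>0\}$ and continuous up to $\operatorname{Re}\beta=0$. They are positive for real $p$ and $\beta=0$. Hence they do not vanish on a complex neighborhood of a real compact set when β is small.

Since $\beta\to0$ and $w\to\infty$, we obtain $G\to G_0$ uniformly. Cauchy's estimates give convergence of the derivatives on a smaller neighborhood. Finally, $G$ is a gradient in $p$, so its Jacobian is symmetric. ∎

**Proof of Lemma 3.2.** The function $Y=\zeta^{-m_0}P$ solves

$$Y'=-\zeta^{-m_0}\nabla F(\zeta^{m_0}Y),\qquad Y(0)=0.$$

The right side is integrable at $\zeta=0$ and locally Lipschitz in $Y$. So (2) has a unique local solution, whether or not $F$ is convex.

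If $F$ is convex with minimizer $p_*$, then

$$\frac{d}{d\zeta}|Y|^2=-2\zeta^{-2m_0}P\cdot\nabla F(P)\le2\zeta^{-2m_0}\big(F(0)-F(p_*)\big).$$

Since $0\le m_0\le1/2$, the solution is global and $|P|^2\le C\zeta(1+\log\zeta)$ for $\zeta\ge1$. Thus $P/\zeta\to0$, and

$$\frac{d}{d\zeta}|P-p_*|\le o(1)-\frac{F(P)-F(p_*)}{|P-p_*|}\qquad(\zeta\to\infty).$$

By convexity and nondegeneracy, the last quotient is bounded below by a positive constant outside any ball around $p_*$. Hence $P\to p_*$.

For the mixture, $F(p)=\log\sum_i\pi_ie^{p\cdot(\mu_i-\mu_y)}$. When $\mu_y$ is interior to the convex hull, this function is coercive and has a positive definite Hessian. ∎

From now on we rescale ζ by λ, so that $P$ solves (2) with $G_0$ in place of $\nabla F$.

### A.2 The Noiseless Orbit Is Stable up to $u_\star$

**Proposition A.1.** *For every $r>0$ there is $K$ such that the following holds for each $u_+<u_\star$ and all small $h$, uniformly over offsets and over seeds $z$ in a bounded subset of $\mathbb C^d$:*

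$$\max_{\zeta_k\le K}|\bar p_k-P(\zeta_k)|=o(1),\qquad |\bar p_k-p_*|\le r\ \text{ whenever }K\varepsilon\le u_k\le u_+ .$$

*Proof.* Choose $K$ so that $|P-p_*|\le r/2$ on $[K,\infty)$. It suffices to treat an arbitrary sequence of offsets and bounded seeds, and we may assume $u_+>2$.

**Step 1: choice of the front.** We construct $\theta_0\in(0,\pi/2)$ and an even function $X$ on $[-\theta_0,\theta_0]$, of class $C^1$ on $[0,\theta_0]$, with three properties:

- $X(0)>\log u_+$.
- $e^{X(\theta_0)}<2\cos\theta_0$.
- If $0\le\theta\le\theta_0$, $u=\varrho e^{\pm i\theta}$, $0<\varrho\le e^{X(\theta)}$ and $|1-u|>1$, then

$$|X'(\theta)|\,\log|1-u|<|\operatorname{Arg}(1-u)|.\tag{5}$$

Let $R(t,\theta)=\operatorname{Re}\mathrm{Li}_2(u)$, where $u=e^{t+i\theta}$ and $0<\theta<\pi/2$. Then

$$\partial_tR=-\log|1-u|,\qquad\partial_\theta R=-|\operatorname{Arg}(1-u)|,$$

and these formulas extend continuously to $\theta=0$, $t>0$. For fixed θ, the function $R$ increases up to $t_c(\theta)=\log(2\cos\theta)$ and then decreases to $-\infty$.

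At $t=t_c$ we have $1-u=-e^{2i\theta}$. The maximum value of $R$ therefore has θ-derivative $-(\pi-2\theta)$. It tends to $0$ as $\theta\to\pi/2$, so it equals $(\pi/2-\theta)^2$.

Fix $\ell\in(0,\mathcal L(u_+))$ and put $\theta_\ell=\pi/2-\sqrt\ell$. For $0\le\theta<\theta_\ell$, let $X_0(\theta)>t_c(\theta)$ solve $R=\ell$. Then $X_0(0)>\log u_+$, and $X_0(\theta)\to t_c(\theta_\ell)$ as $\theta\uparrow\theta_\ell$. On this curve,

$$|X_0'|=\frac{|\operatorname{Arg}(1-u)|}{\log|1-u|}.$$

Let $X$ be $X_0$ minus a positive constant smaller than $X_0(0)-\log u_+$. Take $\theta_0<\theta_\ell$ so close to $\theta_\ell$ that $X(\theta_0)<t_c(\theta_0)$. The first two properties hold.

For (5), it remains to show that $\log|1-u|/|\operatorname{Arg}(1-u)|$ increases strictly along each ray, where it is positive. This is clear for $\theta=0$. For $\theta>0$, the angle $\varphi=|\operatorname{Arg}(1-u)|$ increases with ϱ, and the sine rule gives

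$$\log|1-u|=\log\sin\theta-\log\sin(\theta+\varphi).$$

This is strictly convex in φ and vanishes at $\varphi=0$. Its quotient by φ is therefore strictly increasing.

Finally, fix $\delta>0$ with $e^{X(\theta_0)}<(2-\delta)\cos\theta_0$.

**Step 2: the early phase.** The variables $Y_k=\zeta_k^{-m}\bar p_k$ satisfy

$$Y_{k+1}=Y_k-e^{-m\varepsilon}\varepsilon\zeta_k^{1-m}\,G(\zeta_k^mY_k,u_k).$$

This is a consistent Euler scheme for the equation satisfied by $Y=\zeta^{-m_0}P$. Its initial data satisfy $\zeta_0\asymp w/\sigma_0^2\to0$ and $|Y_0|\le C|z|/\sqrt w\to0$. Gronwall's inequality gives $\bar p_k-P(\zeta_k)\to0$ uniformly on bounded ranges of ζ.

Fix $\theta_1\in(\theta_0,\pi/2)$. For small $v\in\mathbb C^d$ and $|\theta|\le\theta_1$,

$$\operatorname{Re}\big(e^{i\theta}\,\bar v\cdot G_0(p_*+v)\big)\ge c|v|^2 .$$

Along the rays $\zeta=K_0+se^{i\theta}$, a solution near $p_*$ therefore obeys

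$$\frac{d}{ds}|P-p_*|\le-c|P-p_*|+C/K_0.$$

Given a small $r_1>0$, take $K_0$ large. Then $P$ extends holomorphically to the sector $|\operatorname{Arg}(\zeta-K_0)|<\theta_1$, with $|P-p_*|\le r_1$. For all large $K_1$, this sector contains the set $\{K_1\le|\zeta|\le3K_1,\ |\operatorname{Arg}\zeta|\le\theta_0\}$.

**Step 3: holomorphic interpolation.** We find a holomorphic solution $E$ of

$$E(\tau+\varepsilon)=\Phi_{e^\tau}(E(\tau))\tag{6}$$

that passes through the orbit. Existence results of this kind are due to Fruchard and Schäfke [2001]. We prove the version we need.

Use the coordinate $t=\log\zeta=\tau-\log\varepsilon$, and the rectangle

$$\mathcal R=\{0<\operatorname{Re}t-\log K_1<1,\ |\operatorname{Im}t|<\theta_0\}.$$

We first construct a linear operator $V$ from bounded holomorphic functions on $\mathcal R$ to those on $\mathcal R\cup(\mathcal R+\varepsilon)$, such that

$$Vf(t+\varepsilon)-Vf(t)=f(t),\qquad\|Vf\|_\infty\le C\|f\|_\infty/\varepsilon .$$

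Let $\psi(\operatorname{Re}t)$ be a smooth cutoff equal to $0$ near the left edge of $\mathcal R$ and to $1$ near the right edge. Extend $\psi f$ by zero to the left and $(1-\psi)f$ by zero to the right. Put

$$V_1(t)=\sum_{j\ge1}(\psi f)(t-j\varepsilon)-\sum_{j\ge0}\big((1-\psi)f\big)(t+j\varepsilon).$$

This function has the required difference and bound. Moreover, $\bar\partial V_1=\sum_{j\in\mathbb Z}(f\bar\partial\psi)(t+j\varepsilon)$ is ε-periodic and bounded by $C\|f\|_\infty/\varepsilon$.

Let Π be one period cell of the strip $|\operatorname{Im}t|<\theta_0$, and put

$$V_2(t)=\frac1\varepsilon\int_\Pi\cot\frac{\pi(t-s)}{\varepsilon}\;\bar\partial V_1(s)\,dA(s).$$

The kernel is a periodic fundamental solution of $\bar\partial$, and its $L^1(\Pi)$ norm is bounded. So $V_2$ is periodic, $\bar\partial V_2=\bar\partial V_1$, and $Vf=V_1-V_2$ has the stated properties.

Now let $\Psi(t,q)$ solve $\partial_t\Psi=m_0\Psi-e^tG_0(\Psi)$, with value $q$ at the center of $\mathcal R$. Let $q_*$ be the value of $P(e^t)$ there. By Step 2, Ψ is holomorphic for $t$ near $\overline{\mathcal R}$ and $q$ in a small ball around $q_*$, and each $\Psi(t,\cdot)$ is biholomorphic onto its image.

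By Lemma 4.2, Φ differs from the time-ε flow of this equation by $o(\varepsilon)$. Hence

$$\Psi(t+\varepsilon,\cdot)^{-1}\circ\Phi_{\varepsilon e^t}\circ\Psi(t,\cdot)=\mathrm{id}+\varepsilon Q(t,\cdot),$$

where $Q$ is holomorphic, and $Q$ and $\partial_qQ$ tend to $0$ uniformly on a smaller ball.

Choose a grid point $t_j\in\mathcal R$, and put $q_j=\Psi(t_j,\cdot)^{-1}(\bar p_j)$. Then $q_j\to q_*$ by Step 2. The map

$$q(\cdot)\mapsto q_j+V\big[\varepsilon Q(\cdot,q(\cdot))\big]-V\big[\varepsilon Q(\cdot,q(\cdot))\big](t_j)$$

is a contraction on a small ball around the constant function $q_*$. Its fixed point gives a solution $E=\Psi(t,q(t))$ of (6). In the coordinate τ, it satisfies $E(\tau_j)=\bar p_j$ and $|E-p_*|\le2r_1$.

**Step 4: the stable disc.** Let

$$\Omega_{\rm st}=\{\tau:\ |\operatorname{Im}\tau|<\theta_0,\ \ K_1\varepsilon<|e^\tau|<(2-\delta)\cos\operatorname{Im}\tau\}.$$

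For an eigenvalue $b$ of $B$ and $u=|u|e^{i\theta}$, we have $|1-bu|^2=1-b|u|(2\cos\theta-b|u|)$. So $\|I-uB\|\le1-2c|u|$ on $\Omega_{\rm st}$. For small $r_1$ and $|p-p_*|\le2r_1$, it follows that

$$|\Phi_u(p)-p_*|\le(1-c|u|)\,|p-p_*|+|u|\big(C/K_1+o(1)\big).$$

If $K_1$ is large enough, the ball of radius $2r_1$ is invariant. Equation (6) then extends $E$ holomorphically to $\Omega_{\rm st}$, with $|E-p_*|\le2r_1$.

Since $r_1$ was arbitrary, we may let $r_1\to0$ and $K_1\to\infty$ slowly with $h$. We do this so that $K_1\varepsilon\to0$ and the conclusions of Steps 2–4 remain valid, including Euler convergence up to $\zeta=3K_1$. Then there are positive numbers $e_h\to0$ such that

$$\sup_{\Omega_{\rm st}}|E-p_*|\le e_h,\qquad|\Phi_u(p_*)-p_*|\le e_h\quad\text{for }\operatorname{Re}u>0,\ |u|\le 2e^{X(0)} .$$

**Step 5: advancing the front.** This step is an analogue, for difference equations, of extension across non-characteristic boundaries [Zerner, 1971]. Put $M=\sqrt{e_h}$ and

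$$\Omega_s=\{\tau:\ |\operatorname{Im}\tau|<\theta_0,\ \ \log(K_1\varepsilon)<\operatorname{Re}\tau<X(\operatorname{Im}\tau)-s\}.$$

For $s$ larger than a constant, $\Omega_s\subset\Omega_{\rm st}$. Let $s$ be the least element of $\{0,\varepsilon,2\varepsilon,\dots\}$ such that (6) extends $E$ to $\Omega_s$ with $|E-p_*|\le M$. We claim that $s=0$ for small $h$.

Suppose that $s>0$ along a sequence. One more application of (6) extends $E$ to $\Omega_{s-\varepsilon}$, where the bound fails. Since $|\Phi_u(p)-p_*|\le C|p-p_*|+e_h$, there is $\tau_h\in\Omega_s$ with

$$|E(\tau_h)-p_*|\ge M/(2C).$$

As $e_h=o(M)$, this point lies in $\Omega_0\setminus\Omega_{\rm st}$. By the choice of δ, that set is contained in a fixed compact subset of the strip $|\operatorname{Im}\tau|<\theta_0$. Pass to a subsequence with $\tau_h\to\tau_\infty$, and put $k=|X'(|\operatorname{Im}\tau_\infty|)|$. Define

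$$W_h(v)=\frac{E(\tau_h+\varepsilon v)-p_*}{M}.$$

Near $\operatorname{Im}\tau_\infty$, the function $X$ is $(k+o(1))$-Lipschitz. So, for small $h$, we have $|W_h|\le1$ on any given compact subset of the wedge

$$\mathcal W=\{v:\ \operatorname{Re}v<-k|\operatorname{Im}v|\}.$$

Every compact subset of $\mathbb C$ is moved into $\mathcal W$ by some integer shift to the left. Since $M\to0$, finitely many applications of (6) show that $W_h$ is defined and uniformly bounded on each compact set. By Montel's theorem, a subsequence converges to an entire function $W$. Dividing (6) by $M$ and passing to the limit gives

$$W(v+1)=(I-e^{\tau_\infty}B)\,W(v),\qquad W(0)\ne0,\qquad|W|\le1\ \text{on }\mathcal W .$$

In an eigenbasis of $B$, some component $f$ of $W$ has $f(0)\ne0$. It satisfies $f(v+1)=\mu f(v)$, where $\mu=1-be^{\tau_\infty}$ and $0<b\le1$. Clearly $\mu\ne1$. Also $\mu\ne0$, because $f(0)=\mu f(-1)$.

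The function $e^{-v\log\mu}f(v)$ is entire and $1$-periodic. Hence $f=\sum_nc_ne^{\lambda_nv}$, where $\lambda_n$ runs over the logarithms of μ, and

$$c_ne^{\lambda_nv}=\int_0^1f(v-t)\,e^{\lambda_nt}\,dt .$$

Each term is therefore bounded on $\mathcal W$. Choose $n$ with $c_n\ne0$. Boundedness along the negative real axis and along the two edges of $\mathcal W$ gives $\operatorname{Re}\lambda_n\ge0$ and $|\operatorname{Im}\lambda_n|\le k\operatorname{Re}\lambda_n$. Consequently

$$|\mu|\ge1,\qquad|\operatorname{Arg}\mu|\le k\log|\mu| .$$

If $|\mu|=1$, this forces $\mu=1$, which is excluded. If $|\mu|>1$, it contradicts (5) at $u=be^{\tau_\infty}$. This proves the claim.

The region $\Omega_0$ contains the real segment from $\tau_j$ to $\log u_+$. On it, $\bar p_k=E(\tau_k)$ by (6), so $|\bar p_k-p_*|\le M\to0$. The indices with $K\le\zeta_k\le\zeta_j$ are covered by Step 2. ∎

### A.3 The Effect of Sampler Noise

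For $u\ge2$, put

$$I(u)=\int_2^u\log(s-1)\,\frac{ds}{s}=\frac{\pi^2}{4}-\mathcal L(u).$$

This function is strictly increasing, and $I(u_{\rm on}(a))=\min\{a,\pi^2/4\}$.

For real $p,p'$ we have $\Phi_u(p)-\Phi_u(p')=A(p-p')$, where the *secant matrix* $A$ is the average of the Jacobian over the segment. Given $\eta>0$, suppose that $p,p'$ are close enough to $p_*$, that $u$ is bounded and that $h$ is small. Then

$$A=e^{m\varepsilon}I-u\tilde B,\qquad\tilde B\ \text{symmetric},\qquad\|\tilde B-B\|\le\eta,\qquad\|A-(I-uB)\|\le\eta .\tag{7}$$

**Lemma A.2.** *Suppose that $u_+<2$, or that $u_+\ge2$ and $I(u_+)<a$. Let $r$ be small, and let $K$ be as in Proposition A.1. Let $n$ be the first index at which either $u_{n+1}>u_+$, or $\zeta_n\ge K$ and $|\bar p_n-p_*|>2r$. Then*

$$\mathbb P\big(\max_{k\le n}|p_k-\bar p_k|>r\big)\to0 .$$

*Proof.* We may restrict $z$ to a bounded set. Condition on $z$ and on the offset, which determine $n$. Let $\Delta_k=p_k-\bar p_k$, and let $T$ be the first index with $|\Delta_k|>r$.

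For $k<T\wedge n$, the secant matrix has norm at most $e^{m\varepsilon}\ell_k$, where

$$\ell_k=\begin{cases}1+Cu_k,&\zeta_k<K,\\ \max\{1,(1+\eta)u_k-1\},&\zeta_k\ge K.\end{cases}$$

The second case uses (7), with η smaller than the least eigenvalue of $B$. Hence, conditionally on the past,

$$\mathbb E_k|\Delta_{k+1}|^2\le e^{2m\varepsilon}\ell_k^2|\Delta_k|^2+d\nu_k^2 .$$

Divide by the nondecreasing products $\prod_{j\le k}e^{2m\varepsilon}\ell_j^2$, stop at $T\wedge n$, and apply Markov's inequality. With $\Lambda=\prod_{k<n}\ell_k$, this gives

$$\mathbb P(T\le n)\le\frac{d\Lambda^2}{r^2}\sum_{k<n}\nu_k^2e^{2m\varepsilon(n-1-k)}=\frac{d\Lambda^2}{r^2}\,\beta_n\big(1-e^{-2\chi^2hn}\big).$$

The sum telescopes because $\beta_{k+1}=e^{2m\varepsilon}\beta_k+\nu_k^2$. Note that $\beta_n=O(1/(wh))\to0$.

If $u_+<2$ and η is small, then Λ is bounded, and the claim follows. Otherwise,

$$\Lambda\le e^{(I(u_+)+O(\eta)+o(1))/\varepsilon},\qquad1-e^{-2\chi^2hn}\le2\chi^2\log\sigma_0 .$$

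Since $\varepsilon\log(1/\chi)\to a>I(u_+)$ and $\log\sigma_0=o(1/\varepsilon)$, the bound tends to zero for small η. ∎

**Proof of Theorem 4.3, part 1.** If $u_+<u_{\rm on}(a)$, then both Proposition A.1 and Lemma A.2 apply, for every small $r$. Together they give the result. ∎

For part 2 we use a standard cone estimate.

**Lemma A.3.** *Let $\mathbb R^d=U\oplus S$ be an orthogonal splitting preserved by a matrix $A^0$. Suppose that $|A^0v|\ge\alpha|v|$ on $U$ and $|A^0v|\le(\alpha-\gamma)|v|$ on $S$. Let $\|A-A^0\|\le\eta\le\gamma/4$. Then:*

- *$A$ preserves the cone $\{|v_S|\le|v_U|\}$.*
- *In this cone, $|(Av)_U|\ge(\alpha-2\eta)|v_U|$.*
- *Outside it, $|(Av)_S|\le(\|A^0|_S\|+2\eta)|v_S|$.*

*Proof.* Use $|(A-A^0)v|\le2\eta\max\{|v_U|,|v_S|\}$ and $\alpha-\gamma+2\eta\le\alpha-2\eta$. ∎

**Proof of Theorem 4.3, part 2, for $a\le\pi^2/4$.** Here $I(u_+)>a$. We use the two-trajectory coupling of Jin et al. [2017].

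Let $U=\ker(B-I)$ and $S=U^\perp$. For $u\in[2,u_+]$, the matrix $I-uB$ satisfies Lemma A.3 with $\alpha=u-1$ and a fixed $\gamma>0$. Choose η small, and then $r$ so that (7) holds on the ball of radius $r$ around $p_*$.

Let $j$ be the first index with $u_j\ge2$. Since $\beta_j\asymp1/(wh)$ and $h\log w\to0$, we have $\nu_j=e^{-(a+o(1))/\varepsilon}$.

Condition on everything except the component of $\xi_j$ along a unit vector of $U$. Suppose that two values $t,t'$ of this component both keep the orbit within $r$ of $p_*$ for $2\le u_k\le u_+$. The difference of the two orbits starts in $U$, so Lemma A.3 gives

$$2r\ge\nu_j|t-t'|\;e^{(I(u_+)-O(\eta)-o(1))/\varepsilon}.$$

For small η, this forces $|t-t'|\le e^{-c/\varepsilon}$. The conditional probability of staying within $r$ is thus at most $e^{-c/\varepsilon}$. ∎

### A.4 The Seed Triggers the Instability at $u_\star$

We first show that the orbit retains its dependence on the seed.

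**Lemma A.4.** *Let $2<u_2<u_\star$ and $\kappa>\mathcal L(u_2)$, and let $n$ be the last index with $u_n\le u_2$. With probability tending to one over the offset,*

$$\|\partial_z\bar p_n\|\ge e^{-\kappa/\varepsilon}$$

*for all $z$ in a given bounded subset of $\mathbb R^d$.*

Here and below, $u_2$ and $u_3$ denote fixed levels of stiffness rather than grid values.

*Proof.* We have $\partial_z\bar p_n=\sigma_0^{-1}A_{n-1}\cdots A_0$, where $A_k=\partial_p\Phi_{u_k}(\bar p_k)$ and $\sigma_0^{-1}=e^{-o(1/\varepsilon)}$. Fix a small $\delta>0$. By Proposition A.1,

$$A_k=I-u_kB+o(1)\qquad\text{uniformly for }\delta\le u_k\le u_2 .$$

We write $o_\delta(1)$ for constants that tend to $0$ with δ, and $s_{\min}$ for the least singular value.

*(a) The range $u_k<e^{-\delta}$.* For $u_k\le\delta$ we have $s_{\min}(A_k)\ge1-Cu_k$, so these steps contribute a factor of at least $e^{-C\delta/\varepsilon}$. For $\delta\le u_k<e^{-\delta}$ we have $s_{\min}(A_k)\ge1-u_k-o(1)$.

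*(b) The range $|\tau_k|\le\delta$.* Let $E$ be the function constructed in Proposition A.1 for one fixed offset and $z=0$. By (6), its restriction to the grid of any offset is an orbit. Near $p_*$, the maps $\Phi_u$ are uniform contractions for $1/2\le u\le3/2$. Hence $|\bar p_k-E(\tau_k)|\le e^{-c/\varepsilon}$ for $|\tau_k|\le\delta$.

The holomorphic function $H(\tau)=\det\partial_p\Phi_{e^\tau}(E(\tau))$ does not depend on the actual offset. Near $0$, it converges uniformly to $\det(I-e^\tau B)$, which has a zero of order $q=\dim\ker(B-I)$ at $0$. By Hurwitz's theorem, there are $z_1,\dots,z_q\to0$ such that $|H(\tau)|\ge c\prod_i|\tau-z_i|$ near $0$.

With probability at least $1-2q\varepsilon$, every grid point is at distance at least $\varepsilon^2$ from each $\operatorname{Re}z_i$. On this event, the error $e^{-c/\varepsilon}$ is negligible, and

$$s_{\min}(A_k)\ge c|\det A_k|\ge c'\prod_i|\tau_k-\operatorname{Re}z_i| .$$

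Summing logarithms over the grid gives

$$\sum_{|\tau_k|\le\delta}\log s_{\min}(A_k)\ge-\frac{C\delta\log(1/\delta)}{\varepsilon}-C\log\frac1\varepsilon .$$

*(c) The range $e^\delta<u_k\le u_2$.* We find one vector that grows at the rate of the stiffest direction. As in Levinson [1948], different components are fixed at different times.

For an eigenvalue $b<1$ of $B$ and $u>1$, we have $|1-bu|\ge u-1$ exactly when $u\le c_b:=2/(1+b)$. The numbers $c_b\in(1,2)$ are distinct for distinct $b$. Start with $U=\mathbb R^d$ and $S=\{0\}$. When $u$ reaches $c_b+\delta$, move the eigenspace of $b$ from $U$ to $S$.

The least modulus of $I-uB$ on $U$ equals $u-1$, except on the windows $[c_b,c_b+\delta]$. There it is at least $u-1-2\delta$. The moduli on $S$ are strictly below $u-1$, and on those windows they are below it by a margin independent of δ. So for small δ, Lemma A.3 applies between consecutive moves, with a fixed gap and $\eta=o(1)$.

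We maintain a subspace of initial vectors whose current image has dimension $\dim U$ and lies in the cone. This image projects isomorphically onto $U$. At each move, keep only the vectors whose current image has no component in the moved eigenspace. The new subspace has the correct dimension, its image lies in the new cone, and $|v_U|$ is unchanged.

At the end $U=\ker(B-I)\ne\{0\}$. So the product of the matrices in this range has norm at least

$$\exp\Big(\frac1\varepsilon\Big[\int_{e^\delta}^{u_2}\log(u-1)\,\frac{du}{u}-o_\delta(1)-o(1)\Big]\Big).$$

Parts (a) and (b) bound the least singular value of the earlier factors. Combining the three ranges gives

$$\varepsilon\log\|\partial_z\bar p_n\|\ge-\mathcal L(u_2)-o_\delta(1)-o(1),$$

which exceeds $-\kappa$ for small δ and $h$. ∎

**Proof of Theorem 4.3, part 2, for $a>\pi^2/4$.** Here $u_+>u_\star$. Decreasing $u_+$ toward $u_\star$ only strengthens the claim, so assume $I(u_+)<a$.

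Call a seed *trapped* if $|\bar p_k-p_*|\le2r$ whenever $2\le u_k\le u_+$. By Proposition A.1 and Lemma A.2, it suffices to show that, for some small $r$, the seed is trapped with probability tending to zero.

*Choice of constants.* Let $U$ be the sum of the eigenspaces of $B$ with $bu_\star\ge2$, and let $S=U^\perp$. Choose $\gamma>0$ and $u_3\in(2,u_\star)$, and decrease $u_+$ if necessary, so that for $u\in[u_3,u_+]$

$$|1-bu|\le1-2\gamma\ \text{ on }S,\qquad|1-bu|\ge\frac{2u}{u_\star}-1\ge1-\gamma\ \text{ on }U .$$

Take $\eta\le\gamma/4$ so small that $J(u_\star)>0$, where

$$J(v)=\int_v^{u_+}\log\Big(\frac{2u}{u_\star}-1-2\eta\Big)\frac{du}{u}.$$

Take $r$ so small that Lemma A.2 applies and (7) holds within distance $2r$ of $p_*$. Finally, choose $\kappa>0$ small and $u_2\in(u_3,u_\star)$ close to $u_\star$, so that

$$\mathcal L(u_2)<\kappa,\qquad5\kappa<\gamma\log(u_2/u_3),\qquad5\kappa<J(u_2).$$

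Let $n$ be the last index with $u_n\le u_2$.

*Trapped orbits are close at step $n$.* Let $\Delta_k$ be the difference of two trapped orbits. We claim that, for small $h$,

$$|\Delta_n|<e^{-5\kappa/\varepsilon}.\tag{8}$$

If $\Delta_n$ lies in the cone of Lemma A.3, it grows by a factor of at least $e^{(J(u_2)-o(1))/\varepsilon}$ before $u_+$. Since the difference stays below $4r$, (8) follows.

If $\Delta_n$ lies outside the cone, then so does $\Delta_k$ for $u_3\le u_k\le u_n$, because the cone is invariant. Its $S$-component then contracts by a factor $1-\gamma$ or better at each of these steps. This gives $|\Delta_n|\le Ce^{-\gamma\log(u_2/u_3)/\varepsilon}$, and (8) follows again.

*Few seeds are trapped.* Fix a bounded box of real seeds, and an offset for which Lemma A.4 holds on a neighborhood of this box. By Proposition A.1, the map $z\mapsto\bar p_n$ is holomorphic and bounded on a fixed complex neighborhood of the box. Its second derivatives are therefore bounded by a constant.

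Cover the box by a grid of cubes of side $e^{-2\kappa/\varepsilon}$. On each cube, some entry $\partial_{z_i}\bar p_n^{(j)}$ has constant sign and modulus at least $e^{-\kappa/\varepsilon}/(2d)$. By (8), two trapped seeds of that cube that differ only in coordinate $i$ are at distance less than $e^{-3\kappa/\varepsilon}$.

By Fubini's theorem, the trapped seeds occupy at most a fraction $e^{-\kappa/\varepsilon}$ of each cube. The Gaussian density is bounded and the box is arbitrary, so the probability of being trapped tends to zero. ∎
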